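# Boosting, Universal Samples and the Price of Derandomizing Sample Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Sampled Boosting* algorithm of da Cunha, Larsen and Ritzert compresses $n$ training examples by calling a $\gamma$-weak learner on $O(\gamma^{-2}\ln n)$ small random sub-samples. Its authors ask whether the randomness is needed, noting that a deterministic choice of sub-samples might cost as much as $\binom nd$ for a base class of VC-dimension $d$. We nearly determine the cost when the weak learner is a black box. A deterministic scheme with sub-samples of the same size needs $n\gamma^{-\Omega(d)}$ calls, and $n\ln n\cdot(d/\gamma)^{O(d\ln d)}$ calls suffice. The quantity $\binom nd$ governs the number of seeds instead: with $n^{1-\Omega(1)}$ calls to an adaptive weak learner, $\Theta(d\ln n)$ random bits are necessary and sufficient. The deterministic scheme rests on a derandomization of uniform convergence. We construct a single list of $O_{d,\varepsilon}(n)$ samples, each of size $O(d/\varepsilon^2)$, such that for every class of VC-dimension $d$ most of them are $\varepsilon$-approximations. A random list needs length $n^{\Omega(d)}$.

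## 1 Introduction

Boosting builds an accurate classifier from hypotheses that barely beat guessing. Let $S=((x_1,y_1),\dots,(x_n,y_n))$ be a training set with labels in $\{-1,1\}$. Given a distribution $P$ over $S$, a *$\gamma$-weak learner* $\mathcal W$ returns a hypothesis $h$ whose error $R_P(h)$ under $P$ is at most $1/2-\gamma$. Its answers lie in a fixed class $\mathcal H$ of VC-dimension at most $d$. AdaBoost [FS97] calls $\mathcal W$ on reweightings $D_1,\dots,D_K$ of $S$ and outputs a vote of the answers.

**Boosting by Sub-Sampling.** In Sampled Boosting, da Cunha, Larsen and Ritzert [dCLR25] replace each $D_k$ by $m=O((d+\ln(1/\gamma))/\gamma^2)$ independent draws from it. With good probability the draws approximate $D_k$ on all of $\mathcal H$, so the answer is still useful. After $K=O(\gamma^{-2}\ln n)$ rounds, the vote is correct on $S$ and can be rebuilt from the drawn examples alone. This is the motivating example for their randomized compression schemes.

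To explain why they randomize, they observe that they know no deterministic way to find such sub-samples faster than going through the behaviors of $\mathcal H$ on $S$, of which there can be $\binom nd$. We ask how far their use of randomness can be reduced, and at what cost.

A *black-box scheme* receives $S$, $d$, $\gamma$ and a seed of $r$ random bits. Its computation is unlimited, but it accesses $\mathcal H$ only through at most $Q$ calls to $\mathcal W$, on distributions over $S$ of its choice. It then *keeps* some of the calls, with answers $h_1,\dots,h_K$, and outputs $x\mapsto g(h_1(x),\dots,h_K(x))$ for any function $g$ it likes. The scheme has *width* $m$ if each kept call is supported on at most $m$ examples. Its *size* is the largest possible number of examples in the union of these supports. As usual in sample compression, the scheme should fit every training set.

A weak learner is *memoryless* if its answer is a function of the call, and *adaptive* if the answer may also depend on earlier calls. Rebuilding the output from the kept examples needs a memoryless learner. The proof that Sampled Boosting fits $S$ covers both kinds.

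**Contribution I: The Cost of Determinism.** Our first result shows that randomness is needed, whatever rule is used to combine the hypotheses. Throughout, $d,n\ge2$ and $0<\gamma,\varepsilon\le1/4$.

**Theorem 1.1.** *Let $d\ge120$ and let $n$ be even. Take either $\Lambda=2^{d/14}$ or, provided that $m\le\gamma^{-d}$, $\Lambda=\gamma^{-d/140}$. Consider a black-box scheme of width $m$ and size at most $n/8$ with*
$$2^rQ\le\frac{n\Lambda}{16m}.$$
*There are a training set of $n$ examples and a memoryless $\gamma$-weak learner, using a class of VC-dimension at most $d$, such that for every seed the output misclassifies at least $n/4$ of the examples.*

The bound cannot be raised to anything like $\binom nd$. For each fixed $d$ and $\gamma$, it is tight up to a factor $O(\ln n)$.

**Theorem 1.2.** *Algorithm 1 is a deterministic black-box scheme of width $O(d/\gamma^2)$ and size $O(d\gamma^{-4}\ln n)$. It makes at most $n\ln n\cdot(d/\gamma)^{O(d\ln d)}$ calls. For every weak learner, adaptive or not, its vote $\bar h$ has margin $y_i\bar h(x_i)\ge\gamma/8$ on every example.*

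> **Algorithm 1: Boosting from Universal Samples**
>
> **Input:** Training set $S$, weak learner $\mathcal W$, parameters $d,\gamma$.
>
> 1. Let $D_1$ be uniform, $\alpha\gets\frac12\ln\frac{1+\gamma}{1-\gamma}$ and $K\gets\lceil4\gamma^{-2}\ln n\rceil$.
> 2. For $k=1,\dots,K$:
>    - Let $T_1,\dots,T_q$ be the list of Theorem 1.4(a) for $D_k$ and $\varepsilon=\gamma/2$.
>    - Call $\mathcal W$ on $T_1,T_2,\dots$ until an answer $h_k$ has $R_{D_k}(h_k)\le1/2-\gamma/2$. Keep that call.
>    - Set $D_{k+1}(i)\gets D_k(i)\exp(-\alpha y_ih_k(x_i))/Z_k$, where $Z_k$ normalizes.
> 3. Return the sign of $\bar h=\frac1K\sum_kh_k$.

Thus, at the width and size of Sampled Boosting, for $d$ above a universal constant and large $n$, the optimal deterministic number of calls satisfies
$$n\cdot(1/\gamma)^{\Omega(d)}\ \le\ Q\ \le\ n\ln n\cdot(d/\gamma)^{O(d\ln d)}.\tag{1}$$

**Contribution II: The Number of Random Bits.** Sampled Boosting draws on the order of $d\gamma^{-4}\ln n$ independent examples. We determine up to a constant factor how much randomness is needed when the number of calls must stay small.

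**Theorem 1.3.**

*(a) There is a scheme with the width and size of Theorem 1.2 that uses $Q=O(d\gamma^{-4}\ln^3n)$ calls and $r=\lceil(d+3)\log_2n\rceil$ bits. For every adaptive weak learner, with probability at least $1-2/n$ it outputs a vote with all margins at least $\gamma/8$.*

*(b) For every $\beta\in(0,1)$ there is $d_0$ such that the following holds for each $d\ge d_0$ and all sufficiently large even $n$. Suppose a scheme of width $m$ has $Qm\le n^{1-\beta}$ and $r\le\beta d\log_2(n)/100$. Then there are a training set and an adaptive weak learner, using a class of VC-dimension at most $d$, for which no seed fits the training set.*

Enumerating the seeds of a scheme with few calls therefore costs $n^{\Omega(d)}$. Algorithm 1 is far cheaper against the same weak learners.

### 1.1 Universal Samples

We identify a sequence $T$ of points with its empirical distribution. For a class $\mathcal F$ of $\{0,1\}$-valued functions, write
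$$\|T-D\|_{\mathcal F}=\max_{f\in\mathcal F}|\mathbb E_Tf-\mathbb E_Df|.$$
If this is at most $\varepsilon$, then $T$ is an *$\varepsilon$-approximation* of $D$. No single short sequence works for all classes. We ask for a list of candidates, fixed before the class is known.

**Contribution III: Lists of Linear Length.** The following is our main technical result.

**Theorem 1.4.**

*(a) For every distribution $D$ on $n$ points there are $q\le n\,(d/\varepsilon)^{O(d\ln d)}$ sequences $T_1,\dots,T_q$, each of length $O(d/\varepsilon^2)$, such that every class $\mathcal F$ of VC-dimension at most $d$ satisfies*
$$\frac1q\sum_{v=1}^q\|T_v-D\|_{\mathcal F}\le\varepsilon.$$

*(b) Let $d\ge120$, $m\le\varepsilon^{-d}$ and $n>2m/\varepsilon$, and let $D$ be uniform. If a list of $q$ sequences of length $m$ contains an $\varepsilon$-approximation for every such class, then $q>\frac{\varepsilon n}{4m}\,\varepsilon^{-d/140}$.*

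So uniform convergence at the optimal sample size needs only $\log_2n+O(d\ln d\ln(d/\varepsilon))$ random bits. Beyond the bits needed to draw one point, the cost does not depend on $n$. The list is explicit apart from a table that depends only on $d$ and $\varepsilon$.

### 1.2 Main Ideas in the Proofs

Choosing the list at random does not work. Take $q\le n^{d/5}$ independent uniform sequences of length $m\le n^{1/4}$. Two of them share $d$ points with probability at most $(m^2/n)^d\le n^{-d/2}$, so with high probability no two do. Their supports then form a class of VC-dimension at most $d$, and every sequence grossly overestimates the measure of its own support. The members of a good list must overlap heavily.

We create the overlap by reusing one sample along every coordinate of a grid. Replacing the coordinates by uniform ones, one at a time, only requires approximating the class on single lines, where it has few behaviors. A random shift makes the line in question independent of the sample. A zig-zag recursion then turns these grids into graphs of bounded degree whose neighborhoods approximate every class of VC-dimension $d$. Finally, we shrink the neighborhoods to the optimal size.

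The lower bounds exploit a lack of overlap. The weak learner memorizes part of each call and predicts a constant elsewhere. This keeps the VC-dimension small until many calls pile up on the same few points, and then it gives those points away. In Theorem 1.3(b), it also gradually identifies the seed and moves its errors to a region that few other seeds share. There the scheme is effectively deterministic.

### 1.3 Other Related Work

Compression by boosting goes back to Freund [Fre95]. For a known class, compression of size independent of $n$ is possible [MY16], now with $O(d^2\ln^2d)$ examples [CGJ+26]. Hanneke, Kontorovich and Sadigurschi [HKS19] made the scheme of [MY16] efficient using random sub-samples.

The error bound of [dCLR25] has been superseded by Høgsgaard's margin bound [Høg26]. It states that, with probability $1-\delta$ over i.i.d. data, all votes with margins $\Omega(\gamma)$ have error
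$$O\!\left(\frac{d\ln(e+\gamma^2n/d)}{\gamma^2n}+\frac{\ln(e/\delta)}n\right).$$
This applies to both of our schemes. We do not claim that they are *stable* in the sense of [dCLR25]. Our lower bounds hold with or without stability.

Matoušek [Mat95] and Chazelle and Matoušek [CM96] compute $\varepsilon$-approximations deterministically in time linear in $n$. They assume an oracle that lists all behaviors of the class on a given subset, which a weak learner does not provide. Samples chosen without looking at the class can be obtained from limited independence [BR94, GR97] or by Newman's sparsification argument [New91]. The latter gives lists of length $n^{O(d)}/\varepsilon^2$ at the optimal sample size, and we know of no earlier bound whose exponent of $n$ is independent of $d$.

For a single test function, expander neighborhoods give a list of length $n$ [GW97]. Expansion alone is not enough here, since the neighborhoods of a graph without four-cycles have VC-dimension at most two. We use the zig-zag product of Reingold, Vadhan and Wigderson [RVW02], which Mendel and Naor [MN14] earlier applied to a non-spectral notion of expansion. Reusing one random function in many places is familiar from Nisan's generator [Nis92].

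Exponential lower bounds on weak-learner calls are known when the number of parallel rounds is limited [KL24, LWY24]. Our adaptive adversary shares with [KL24] the idea of hiding labels in nested random sets. Li [Li26] separates deterministic from randomized oracle complexity for online learning of thresholds.

### 1.4 Preliminaries

Random variables are set in boldface, and $[n]=\{1,\dots,n\}$. A *$d$-class* is a nonempty class of $\{0,1\}$-valued functions on a finite set with VC-dimension at most $d$. If $\mathcal F$ is a $d$-class and $\phi$ is any map into its domain, then $\{f\circ\phi:f\in\mathcal F\}$ is a $d$-class.

By the Sauer–Shelah lemma, a $d$-class on $w\ge2$ points has at most $\binom w{\le d}\le w^d$ members. Hence there are at most $2^{w^{d+1}}$ such classes. We also use the classical uniform convergence bound.

**Theorem 1.5** ([Tal94, LLS01]). *There is a universal constant $C_0$ such that $\mathbb E_{\mathbf T\sim D^m}\|\mathbf T-D\|_{\mathcal F}\le C_0\sqrt{d/m}$ for every $d$-class $\mathcal F$ and every distribution $D$.*

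## 2 Uniform Convergence via Universal Samples

This section proves Theorem 1.4(a). A *sampler* is a map $G:V\times I\to X$ between finite sets. We call the elements of $V$ *seeds*, those of $I$ *indices*, and those of $X$ *points*. Seed $v$ selects the sequence $G(v,\cdot)$. With $U_X$ uniform on $X$ and $\mathbf v$ uniform on $V$, define
$$\operatorname{err}(G)=\max_{\mathcal F}\ \mathbb E_{\mathbf v}\|G(\mathbf v,\cdot)-U_X\|_{\mathcal F}.$$
Here and below, $\mathcal F$ ranges over all $d$-classes. Repeating every index equally often does not change the error.

### 2.1 Replacing a Sample by a Uniform Point

For jointly distributed $\mathbf y,\mathbf y',\mathbf s$, define
$$\Delta(\mathbf y,\mathbf y'\mid\mathbf s)=\max_{\mathcal F}\ \mathbb E_{\mathbf s}\max_{f\in\mathcal F}\big|\mathbb E[f(\mathbf y)-f(\mathbf y')\mid\mathbf s]\big|.$$
This satisfies the triangle inequality. By Jensen's inequality, replacing $\mathbf s$ by a function of $\mathbf s$ cannot increase it. Also, $\operatorname{err}(G)=\Delta(G(\mathbf v,\mathbf i),\mathbf x\mid\mathbf v)$ for independent uniform $\mathbf v,\mathbf i,\mathbf x$.

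**Lemma 2.1.** *Let $\mathbf v,\mathbf i,\mathbf x,\mathbf w$ be independent, with the first three uniform on $V,I,X$. If $\mathbf s$ is a function of $(\mathbf v,\mathbf w)$, then every map $\phi$ satisfies*
$$\Delta\big(\phi(G(\mathbf v,\mathbf i),\mathbf w),\ \phi(\mathbf x,\mathbf w)\mid\mathbf s\big)\le\operatorname{err}(G).$$

*Proof.* It suffices to treat $\mathbf s=(\mathbf v,\mathbf w)$. Fix $\mathcal F$ and a value $w$ of $\mathbf w$. The functions $x\mapsto f(\phi(x,w))$ form a $d$-class on $X$, and $\mathbf v,\mathbf i,\mathbf x$ remain independent and uniform. The expectation over $\mathbf v$ is thus at most $\operatorname{err}(G)$. Now average over $w$. ∎

If the points of a sampler $G'$ are the indices of $G$, their *composition* is $((v,v'),i')\mapsto G(v,G'(v',i'))$. Its error is at most $\operatorname{err}(G)+\operatorname{err}(G')$. To see this, apply Lemma 2.1 first to $G'$ with $\mathbf w=\mathbf v$, and then to $G$ with $\mathbf w=\mathbf v'$.

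### 2.2 One Seed for Many Coordinates

Set $t=32d$ for the rest of the section.

**Lemma 2.2.** *For all integers $a,L\ge1$ there is a sampler $\Pi_{a,L}$ with $2^{8a(t+L)}$ seeds, $2^{aL}$ indices, $2^{8aL}$ points, and error at most $L\sqrt t\,2^{-a/4}$.*

*Proof.* Let $\mathbb F$ be the field with $2^{8a}$ elements, and fix $I\subseteq\mathbb F$ of size $2^a$. First consider the sampler $G_0(u,i)=u(i)$, whose seeds are the polynomials $u$ over $\mathbb F$ of degree less than $t$.

For $f:\mathbb F\to\{0,1\}$, let $\mathbf e_f$ be the average of $f$ over $G_0(\mathbf u,\cdot)$ minus its average over $\mathbb F$. The values $\mathbf u(i)$ are uniform and $t$-wise independent, so $\mathbb E\,\mathbf e_f^t$ is the same as under full independence. Integrating Hoeffding's inequality gives
$$\mathbb E\,\mathbf e_f^t\le\frac{2\,(t/2)!}{(2|I|)^{t/2}}\le(t2^{-a})^{t/2}.$$
A $d$-class on $\mathbb F$ has at most $2^{8ad}$ members, and so
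$$\mathbb E\max_f|\mathbf e_f|\le\Big(\sum_f\mathbb E\,\mathbf e_f^t\Big)^{1/t}\le2^{a/4}\sqrt{t2^{-a}}.$$
Thus $\operatorname{err}(G_0)\le\sqrt t\,2^{-a/4}$.

For $z\in\mathbb F^L$ and $i\in I^L$, define
$$\Pi_{a,L}((u,z),i)=z+(u(i_1),\dots,u(i_L)).\tag{2}$$
Take $\mathbf u,\mathbf z,\mathbf i$ and $\mathbf x\in\mathbb F^L$ independent and uniform. Write $\mathbf y_l=\mathbf z_l+\mathbf u(\mathbf i_l)$, and for $0\le j\le L$ put
$$\mathbf y^{(j)}=(\mathbf y_1,\dots,\mathbf y_j,\ \mathbf z_{j+1}+\mathbf x_{j+1},\dots,\mathbf z_L+\mathbf x_L).$$
Then $\mathbf y^{(L)}$ is the output of (2), while $\mathbf y^{(0)}$ is uniform and independent of $(\mathbf u,\mathbf z)$. To compare $\mathbf y^{(j)}$ with $\mathbf y^{(j-1)}$, let
$$\mathbf w=\big((\mathbf y_l,\mathbf i_l)_{l<j},\ (\mathbf z_l)_{l\ge j},\ (\mathbf x_l)_{l>j}\big).$$
Since $\mathbf z_1,\dots,\mathbf z_{j-1}$ are uniform, $\mathbf w$ is independent of $(\mathbf u,\mathbf i_j,\mathbf x_j)$. The seed $(\mathbf u,\mathbf z)$ is a function of $(\mathbf u,\mathbf w)$. The two vectors are the values of one map at $(\mathbf u(\mathbf i_j),\mathbf w)$ and at $(\mathbf x_j,\mathbf w)$. Lemma 2.1 gives $\Delta(\mathbf y^{(j)},\mathbf y^{(j-1)}\mid\mathbf u,\mathbf z)\le\operatorname{err}(G_0)$. Summing over $j$ proves the lemma. ∎

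### 2.3 Bounded Degree

Call a sampler a *graph* if $V=X$ and $G(\cdot,i)$ is a permutation for each $i$. Its *degree* is $|I|$. Set $\ell=16t$ and $\eta_a=8t^{3/2}2^{-a/4}$.

In (2), take $L=8t$ and regard $u$ as part of the index, so that the seed is $z$ alone. Conditioning on less cannot increase $\Delta$. We obtain a graph $H_a$ with $2^{4\ell a}$ vertices, degree $2^{\ell a}$ and error at most $\eta_a$.

**Lemma 2.3.** *Let $G:X\times I\to X$ and $H:I\times I'\to I$ be graphs. There is a graph on $X\times I$ of degree $|I'|^2$ and error at most $\operatorname{err}(G)+2\operatorname{err}(H)$.*

*Proof.* Use the zig-zag product
$$((v,i),(j,j'))\mapsto\big(G(v,p),\,H(p,j')\big),\qquad\text{where }p=H(i,j).$$
For fixed $(j,j')$ this is a composition of three permutations of $X\times I$.

Let $\mathbf v,\mathbf x\in X$, $\mathbf i,\mathbf p,\mathbf p'\in I$ and $\mathbf j,\mathbf j'\in I'$ be independent and uniform. We apply Lemma 2.1 three times, always with $\mathbf s=(\mathbf v,\mathbf i)$.

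1. Replace both occurrences of $H(\mathbf i,\mathbf j)$ by $\mathbf p$, taking $\mathbf w=(\mathbf v,\mathbf j')$. This costs $\operatorname{err}(H)$ and yields $(G(\mathbf v,\mathbf p),H(\mathbf p,\mathbf j'))$.
2. Replace $H(\mathbf p,\mathbf j')$ by $\mathbf p'$, taking $\mathbf w=(G(\mathbf v,\mathbf p),\mathbf i)$. Each $G(\cdot,p)$ is a permutation, so $\mathbf w$ is independent of $(\mathbf p,\mathbf j',\mathbf p')$, and $\mathbf s$ is a function of $(\mathbf p,\mathbf w)$. This costs $\operatorname{err}(H)$.
3. Replace $G(\mathbf v,\mathbf p)$ by $\mathbf x$, taking $\mathbf w=(\mathbf i,\mathbf p')$. This costs $\operatorname{err}(G)$.

The resulting pair $(\mathbf x,\mathbf p')$ is uniform and independent of $\mathbf s$. ∎

**Lemma 2.4.** *For every power of two $N$ and every integer $a\ge4$, there is a graph on $N$ vertices of degree $2^{2\ell a}$ and error at most $4\eta_a$.*

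*Proof.* We induct on $N$, for all $a$ at once.

Suppose $N\le2^{4\ell a}$. Choose an additive homomorphism $\pi$ from $\mathbb F^{8t}$ onto a group of order $N$. The permutations of $H_a$ are translations, so they induce a graph on this group. By Lemma 2.1 with $\phi=\pi$ and $\mathbf s=\pi(\mathbf z)$, its error is at most $\eta_a$. Repeat each index $2^{\ell a}$ times.

Otherwise, apply the induction hypothesis to $N/2^{4\ell a}$ and $2a$. This gives a graph of degree $2^{4\ell a}$ and error at most $4\eta_{2a}\le2\eta_a$. Combine it with $H_a$ using Lemma 2.3. ∎

In particular, degree $(d/\varepsilon)^{O(d)}$ suffices for error $\varepsilon$, however large $N$ is.

### 2.4 Optimal Sample Size

*Proof of Theorem 1.4(a).* Let $N$ be the power of two in $[4n/\varepsilon,8n/\varepsilon)$, and let $p$ be the integer with $2\ell\le8^p<16\ell$. Choose the least $a\ge4$ for which
$$4\eta_a+8^p\sqrt t\,2^{-a/4}\le\varepsilon/2.$$
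Then $a=O(\ln(d/\varepsilon))$ and $p=O(\ln d)$.

Take the graph of Lemma 2.4 and repeat its indices so that there are $2^{a8^p}$ of them. Compose it successively with $\Pi_{a,8^{p-1}},\Pi_{a,8^{p-2}},\dots,\Pi_{a,1}$. Each of these has as many points as its predecessor has indices. The result has $w=2^a$ indices and error at most $\varepsilon/2$. Its number of seeds is at most
$$N\cdot2^{8a(tp+8^p)}=N\cdot2^{O(ad\ln d)}.$$

For the last reduction we use Newman's argument. Let $m=\lceil64C_0^2d/\varepsilon^2\rceil$, and draw $q'=\lceil32w^{d+1}/\varepsilon^2\rceil$ independent uniform sequences from $[w]^m$. For a fixed $d$-class on $[w]$, each has expected deviation at most $\varepsilon/8$ by Theorem 1.5. By Hoeffding's inequality, their average deviation exceeds $\varepsilon/4$ with probability at most $e^{-w^{d+1}}$. There are at most $2^{w^{d+1}}$ classes, so some outcome is a sampler of error at most $\varepsilon/4$. Composing with it gives a sampler for $[N]$ with $m$ indices, error at most $3\varepsilon/4$, and $n(d/\varepsilon)^{O(d\ln d)}$ seeds.

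Finally, choose a map from $[N]$ to the $n$ points under which each $x$ has at least $\lfloor ND(x)\rfloor$ preimages. The image of the uniform distribution is within total variation distance $n/N\le\varepsilon/4$ of $D$. Apply this map to all the sequences. Every $d$-class pulls back to a $d$-class on $[N]$, so the average deviation is at most $\varepsilon$. ∎

## 3 Boosting with Little or No Randomness

We now derive the two upper bounds. Let $\mathcal F$ consist of the loss functions $i\mapsto\mathbb 1[h(x_i)\ne y_i]$ for $h\in\mathcal H$. It is a $d$-class on $[n]$. If $\|T-D_k\|_{\mathcal F}\le\gamma/2$, then *every* valid answer $h$ to the call $T$ satisfies
$$R_{D_k}(h)\le1/2-\gamma/2.\tag{3}$$

### 3.1 No Random Bits

*Proof of Theorem 1.2.* By Theorem 1.4(a), the list in each round contains a $\gamma/2$-approximation, so the search succeeds by (3). The bounds on the width, size and number of calls follow.

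The margin calculation is the usual one, as in [dCLR25]. By (3),
$$Z_k\le\tfrac{1-\gamma}2e^\alpha+\tfrac{1+\gamma}2e^{-\alpha}=\sqrt{1-\gamma^2}.$$
Hence, for every $i$,
$$\exp(-\alpha Ky_i\bar h(x_i))=nD_{K+1}(i)\prod_{k=1}^KZ_k\le ne^{-\gamma^2K/2}\le e^{-\gamma^2K/4}.$$
Since $\alpha\le2\gamma$, we get $y_i\bar h(x_i)\ge\gamma/8$. ∎

### 3.2 Few Calls

*Proof of Theorem 1.3(a).* By Theorem 1.5 and Markov's inequality, there is $m=O(d/\gamma^2)$ such that $m$ independent draws form a $\gamma/2$-approximation with probability at least $1/2$. Put $\tau=\lceil(dK+1)\log_2n\rceil$.

A *tape* is an array in $(0,1)^{\tau\times m}$. Through the inverse distribution function, it specifies $\tau$ sequences of length $m$ for any distribution on $[n]$. Run Algorithm 1 with these sequences as its list, using the same tape in all rounds, and abort if a search fails. This takes at most $K\tau=O(d\gamma^{-4}\ln^3n)$ calls.

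Fix a $d$-class $\mathcal F$ on $[n]$. The distribution $D_k$ is determined by the loss functions of $h_1,\dots,h_{k-1}$. So at most $\sum_{j<K}n^{dj}\le n^{dK}$ distributions can arise, over all behaviors of the weak learner. Call a tape *bad* for $\mathcal F$ if, for one of these distributions, none of its $\tau$ sequences is a $\gamma/2$-approximation. A uniform tape is bad with probability at most $n^{dK}2^{-\tau}\le1/n$.

Draw $2^r\ge n^{d+3}$ independent tapes. By Hoeffding's inequality, more than a $2/n$ fraction are bad for $\mathcal F$ with probability at most $e^{-2n^{d+1}}$. A union bound over all $d$-classes gives one collection of tapes for which this happens for no class. The seed selects a tape from this collection. Whenever the tape is not bad, every search succeeds and the margin calculation of Section 3.1 applies. ∎

## 4 Lower Bounds via Thin Families

It remains to prove Theorems 1.1, 1.4(b) and 1.3(b). Let $d\ge120$, $k=\lfloor d/12\rfloor$ and $J=2^k$. Then $k\ge10$, $k\ge d/14$ and $d\le(J-1)/4$.

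The training set consists of the points of $[n]$, labeled by a function $c$ that takes each value $n/2$ times. For $E\subseteq[n]$ and a sign $\sigma$, let $h_{E,\sigma}$ equal $\sigma$ on $E$ and $c$ elsewhere. A call is *narrow* if its support has at most $m$ points. Other calls cannot be kept, and we answer them with $c$.

Call a family of subsets of $[n]$ *thin* if it has at most $(12k+1)J\binom{12k}{\le k}$ traces on every set of $12k$ points. Thinness is preserved by taking complements. Since $2(12k+1)\le26^k$ and $\binom{12k}{\le k}\le(12e)^k\le33^k$, we have
$$1+2(12k+1)J\binom{12k}{\le k}\le1+1716^k<2^{12k}.\tag{4}$$
Therefore a thin family $\mathcal E$ has VC-dimension at most $d$, and so does the class $\{c\}\cup\{h_{E,\sigma}:E\in\mathcal E,\ \sigma=\pm1\}$.

### 4.1 Many Calls Are Needed

**Lemma 4.1.** *Let $\Lambda$ be as in Theorem 1.1. A deterministic player presents at most $q$ distributions $P_1,P_2,\dots$ on $[n]$, with supports $T_i$ of size at most $m$. After presenting $P_i$, the player is shown a set $C_i$. The sets can be chosen so that:*

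1. *$P_i(C_i)\ge2\gamma$ for all $i$;*
2. *the family $\{C_i\}$ is thin;*
3. *some set $B$ of size at most $2qm/\Lambda$ satisfies $C_i\subseteq T_i\cup B$ for all $i$.*

*Proof.* At step $i$ we choose $A_i\subseteq T_i$ with $P_i(A_i)\ge2\gamma$, by a rule given below. Let $B_i$ be the union of all $k$-sets that lie in $A_j$ for at least $J$ indices $j\le i$. Put $C_i=A_i\cup B_i$, and let $B$ be the last $B_i$. Property 1 and the inclusion in property 3 are immediate.

For property 2, fix a set $Z$ of $12k$ points. The sets $B_i\cap Z$ form a chain and take at most $12k+1$ values. The set $(A_i\setminus B_i)\cap Z$ either has fewer than $k$ points or contains a $k$-set $Y$. Each $Y$ lies in $A_i\setminus B_i$ for fewer than $J$ indices $i$. Thus $(A_i\setminus B_i)\cap Z$ takes at most $J\binom{12k}{\le k}$ values, and the family is thin.

It remains to bound $|B|$. If $\Lambda\le J$, take $A_i=T_i$. Every point of $B$ then lies in at least $J$ supports, so $|B|\le qm/J$. This covers $\Lambda=2^{d/14}$, and it covers $\Lambda=\gamma^{-d/140}$ when $\gamma\ge2^{-10}$.

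Now assume $\gamma<2^{-10}$ and $m\le\gamma^{-d}$, and set $M=\gamma^{-k/4}\ge\Lambda$. We choose $\mathbf A_i$ at random. If some point has $P_i$-mass at least $2\gamma$, take that point alone. Otherwise, include each point of $T_i$ independently with probability $16\gamma$, and condition on the total mass being at least $2\gamma$. Before conditioning, the mass has mean $16\gamma$ and variance at most $32\gamma^2$. By Chebyshev's inequality, the conditioning event has probability at least $1/2$. In both cases, given the past, every $k$-set $Y$ satisfies
$$\Pr[Y\subseteq\mathbf A_i]\le2(16\gamma)^k\le\gamma^{k/2}=M^{-2}.$$

Call $Y$ *unlucky* if $Y\subseteq\mathbf A_i$ for at least $J$ of the first $\lfloor M\rfloor$ indices $i$ with $Y\subseteq T_i$. Condition on everything up to the first presentation of a support containing $Y$. Then $Y$ is unlucky with probability at most $\binom{\lfloor M\rfloor}JM^{-2J}\le M^{-J}$. In any run, at most $q\binom mk$ sets $Y$ lie in some support. The expected number of points in unlucky sets is therefore at most
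$$qk\binom mkM^{-J}\le qm^kM^{-J}\le qm/M,$$
where we used $m^{k-1}\le\gamma^{-dk}\le M^{J-1}$.

Fix an outcome with at most this many such points. Every other point of $B$ lies in more than $M$ supports, and there are at most $qm/M$ of those. Hence $|B|\le2qm/\Lambda$. ∎

*Proof of Theorem 1.1.* Let the player run the scheme on all $2^r$ seeds in turn. A call that has been made before, under any seed, gets its earlier answer. A new narrow call is presented as the next $P_i$. It is answered by $h_{[n]\setminus C_i,\sigma}$, where $\sigma$ is a label of largest $P_i$-mass outside $C_i$. This answer has error at most $(1-2\gamma)/2$. Calls that are never made are assigned the answer $c$. We have defined a memoryless $\gamma$-weak learner, and its class has VC-dimension at most $d$ by (4).

Lemma 4.1 with $q=2^rQ$ gives $|B|\le n/8$. Fix any seed. Every kept hypothesis is constant outside the union of $B$ and the kept supports. So the output is constant on at least $3n/4$ points, and at most $n/2$ of them carry that label. ∎

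*Proof of Theorem 1.4(b).* Suppose $q\le\varepsilon n\Lambda/(4m)$, where $\Lambda=\varepsilon^{-d/140}$. Present the members of the list in Lemma 4.1, with $\gamma=\varepsilon$. The sets $C_i$ form a $d$-class. The $i$th member gives $C_i$ mass at least $2\varepsilon$, whereas $|C_i|\le m+\varepsilon n/2<\varepsilon n$. So no member is an $\varepsilon$-approximation. ∎

### 4.2 Many Seeds Are Needed

Choose $d_0\ge120$ so that $2\beta J/7\ge k+1$ whenever $d\ge d_0$. Let $b=\lfloor n^{\beta/6}\rfloor$. For large $n$ we have $b\ge n^{\beta/7}$ and $b>4(k+1)^2$. The assumptions of Theorem 1.3(b) then give
$$2^r\le b^k\qquad\text{and}\qquad Qm\le nb^{-6}.\tag{5}$$

**Lemma 4.2.** *For large $n$, the nodes $u$ of the complete $b$-ary tree of depth $k$ can be assigned sets $E_u\subseteq[n]$ such that:*

1. *the set of each child is contained in that of its parent;*
2. *every $E_u$ has at least $nb^{-4}/4$ points of each label;*
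3. *every $k$-set lies in $E_u$ for at most $J$ nodes $u$.*

*Proof.* Assign $[n]$ to the root. Let each child retain each point of its parent independently with probability $b^{-4/k}$. At a leaf, the number of points with a given label is binomial with mean $nb^{-4}/2\ge n^{1/3}/2$. A Chernoff bound and a union bound over the $b^k$ leaves give property 2 with probability $1-o(1)$.

The nodes whose sets contain a given $k$-set form a subtree containing the root. If it has more than $J$ nodes, it includes a rooted subtree with exactly $J$ edges. There are at most $(4b)^J$ such subtrees, since there are at most $4^J$ ordered shapes and $b$ choices per edge. The $k$-set survives throughout a given one with probability $b^{-4J}$. So property 3 fails with probability at most
$$n^k(4b^{-3})^J\le n^kb^{-2J}\le1/n.\qquad∎$$

*Proof of Theorem 1.3(b).* A *history* $\nu$ is a nonempty sequence of narrow calls. We define the answer to the last call of each history, in order of length. Given the answers for its proper prefixes, let $\Omega_\nu$ be the set of seeds whose narrow calls begin with $\nu$. Histories of equal length have disjoint seed sets. If $\Omega_\nu$ is empty, we answer $c$. We process the finitely many other histories one at a time.

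*Placing a history.* Start $\nu$ at the node where its longest proper prefix stopped, or at the root if $\nu$ has length one. While the current node has depth $j<k$ and $|\Omega_\nu|\le b^{k-j-1}$, move $\nu$, along with its seeds, to a child of least load. The *load* of a node is the number of seeds that have entered it so far, and the root has load $2^r$.

Each seed follows a single downward path, so the loads of the children of a node sum to at most its own load. We claim that a node of depth $j$ always has load at most $(j+1)b^{k-j}$. This holds at the root by (5). If it holds at depth $j$, then a least loaded child has load at most $(j+1)b^{k-j-1}$, and a history entering it adds at most $b^{k-j-1}$. The claim follows.

A history that stops at depth $j$ has more than $b^{k-j-1}$ seeds, all counted in the load of its node. Hence at most $(k+1)b$ histories of each length stop at any node, and at most $(k+1)bQ$ stop there in total.

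*Answering.* Suppose $\nu$ stops at $u$. Obtain $F_\nu$ from $E_u$ by deleting the support of the last call of every history that has stopped at $u$ so far, including $\nu$. Answer with $h_{F_\nu,+1}$, which makes no error on the call.

*The class.* The sets $F_\nu$ at one node $u$ form a chain inside $E_u$, so they have at most $12k+1$ traces on a set of $12k$ points. A trace with at least $k$ points contains a $k$-set, which lies in $E_u$ for at most $J$ nodes. The number of traces is thus at most $\binom{12k}{<k}+(12k+1)J\binom{12k}k$. So $\{F_\nu\}$ is thin, and by (4) the answers lie in a fixed class of VC-dimension at most $d$.

*Failure.* Fix a seed. Its histories stop along one root-to-leaf path. By (5), the number of points ever deleted at the nodes of this path is at most
$$(k+1)^2bQm\le(k+1)^2nb^{-5}<nb^{-4}/4.$$
By Lemma 4.2, the set of the leaf contains two points of opposite labels that are deleted at none of these nodes. Every kept hypothesis equals $+1$ on both, so the output misclassifies one of them. ∎

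## 5 Conclusion

Randomness is essential to the efficiency of Sampled Boosting. Without it, the number of calls grows from logarithmic in $n$ to at least linear in $n$ and exponential in $d$. The exponent of $n$ nevertheless stays at one, because uniform convergence can be obtained from a list of linear length.

Some questions remain open. The two sides of (1) differ by a factor $\ln n$, and their exponents differ by a factor $O(\ln^2d)$, or $O(\ln d)$ when $\gamma\le1/d$. Are there lists of length $n\varepsilon^{-O(d)}$? Theorem 1.3(b) uses the weak learner's memory. How many bits are needed against memoryless learners? Finally, can a deterministic scheme with nearly linearly many calls also be stable?
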